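# Attainable Covariances and Near-Optimal Noise Correlation in Linear SIMO Models with Arbitrary Model Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor added to a single-input multi-output (SIMO) system can improve the identified model if its noise is correlated with that of the other sensors. When the modules have different orders, different parameters call for different correlations, yet all must share the same added sensors. We quantify the cost of this sharing. The modules use a common orthonormal basis, input and noise are temporally white, and the added sensors may have any noise correlation that keeps the joint covariance positive definite.

We show that a decreasing sequence of covariance specifications, one per basis function, can be met jointly whenever each can be met alone. Hence the worst-case variances can approach their separate optima for all basis functions at once. The infimum of the total variance is at most $\mathrm e\approx2.718$ times the sum of the separate optima, and no smaller constant holds for all numbers of sensors. Computing this infimum is NP-hard, even for one added sensor.

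If only the ranking of the orders is known, one correlation structure is within a factor 4 of the optimum at every frequency, up to an arbitrarily small additive term. Without the ranking, the loss with one added sensor can be superpolynomial in the number of outputs.

## 1 Introduction

The accuracy of an identified transfer function depends on which other signals take part in the identification. For multi-input single-output (MISO) models, this dependence was studied by Gevers et al. (2006) and Ramazi et al. (2014). For SIMO models, Everitt et al. (2015) showed that the covariance splits into layers, one for each basis function. In each layer, the sensors whose modules lack that basis function act as noise references for the others.

Everitt et al. (2015, Section 6) also asked how the noise of a sensor should ideally be correlated with the remaining noise. They solved this problem when its module has one parameter fewer than all the others: the sensor should pick up the first principal component of their noise. In that case only one layer depends on the choice. For general orders many layers do, and each has its own principal components. This raises the question studied here: *can one correlation structure serve all the layers?*

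Taken alone, a layer is solved by the conditional Karhunen–Loève transform (Gastpar et al., 2006). Goela and Gastpar (2012) use such single-receiver solutions as lower bounds for networks of linear encoders. Several receivers with nested side information have been studied when the constraint is a bit rate rather than a number of signals, see e.g. Heegard and Berger (1985) and Xu et al. (2020). We know of no earlier result on how closely the single-layer bounds can be approached together with a fixed number of sensors.

Our proofs use three ideas from other areas. Indefinite quadratic forms are a standard tool for low-rank approximation at a prescribed tolerance (van der Veen, 1996; Dewilde and van der Veen, 1998). Geometric grouping, with its constants 4 and $\mathrm e$ and the matching linear programming bound, comes from online bidding and incremental approximation (Chrobak et al., 2008; Lin et al., 2010). The eigenvalue shrinkage in Lemma 8(b) is the Frequent Directions method (Liberty, 2013; Ghashami et al., 2016).

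### 1.1 Contribution of this paper

The difficulty already appears with three outputs:

$$
\begin{aligned}
y_1(t)&=\theta_{1,1}u(t-1)+e_1(t),\\
y_i(t)&=\theta_{i,1}u(t-1)+\theta_{i,2}u(t-2)+e_i(t),\quad i=2,3,
\end{aligned}
\qquad
\operatorname{Cov}e=\begin{bmatrix}5&4&0\\4&5&0\\0&0&4\end{bmatrix}.
\tag{1}
$$

We may add one sensor that records only a noise $z(t)$. For the first lag, the best choice is the principal component $z=e_1+e_2$. For the second lag, $y_1$ already acts as a reference for $e_1$, and the best choice is $z=e_3$.

Each choice is poor for the other lag. However, $z=e_1+\varepsilon e_3$ minimizes the worst-case variance at both lags as $\varepsilon\to0$. At the first lag it acts as $e_1$. At the second lag $e_1$ can be subtracted, and it acts as $e_3$.

We extend this observation as follows.

- We characterize the attainable covariances for arbitrary orders and any number of added sensors. For the worst-case variance of each layer, sharing the sensors costs nothing.
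- For the total variance, sharing costs at most a factor $\mathrm e$. This constant is sharp when the number of sensors is unrestricted, and the exact problem is NP-hard.
- A constant factor remains achievable when only the ranking of the orders is known, but not when the ranking is unknown.

Like the one-layer optimum, these results allow correlations arbitrarily close to perfect, see Remark 11.

Section 2 formulates the problem, and Section 3 gives the main results. Section 4 translates them to MISO models. Section 5 treats unknown orders, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Statement

We consider $m$ *target* sensors and $r$ *added* sensors,

$$
\begin{aligned}
y_i(t)&=G_i(q)u(t)+e_i(t),&&i=1,\dots,m,\\
y_{m+l}(t)&=G_{m+l}(q)u(t)+z_l(t),&&l=1,\dots,r.
\end{aligned}
$$

The target modules are $G_i=\sum_{k=1}^{n_i}\theta_{i,k}\mathcal B_k$, where the $\mathcal B_k$ are stable, real and orthonormal. Their orders satisfy $n_1\le\dots\le n_m=:n$, with $n\ge1$. The added modules use the same basis, with orders $\nu_1\le\dots\le\nu_r$. Order zero is allowed. All parameters are estimated jointly by optimally weighted least squares, but only the targets are of interest.

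**Assumption 1** The system belongs to the model set. The input is zero mean, white, of unit variance, and independent of the noise. The noise $(e,z)$ is zero mean and temporally white, with a known positive definite covariance. The moment conditions of Everitt et al. (2015, Assumption 1) hold.

The matrix $\Lambda=\operatorname{Cov}e$ is given. A *correlation structure* is any positive definite covariance of $(e,z)$ whose leading block is $\Lambda$.

We write $\preceq$ and $\prec$ for the semidefinite and definite orderings, and $\|\cdot\|$ for the Euclidean and spectral norms. The eigenvalues of an $m\times m$ matrix $A\succeq0$ are $\mu_1(A)\ge\mu_2(A)\ge\cdots$, with $\mu_i(A)=0$ for $i>m$.

### 2.1 Review of the covariance expression

For $k=1,\dots,n$, let $\chi_k$ be the smallest $i$ with $n_i\ge k$, and let $r_k$ be the number of added sensors with $\nu_l<k$. With $\operatorname{Cov}(\cdot\mid\cdot)$ denoting the error covariance of the best linear estimate, define

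$$
C_k=\operatorname{Cov}(e\mid e_1,\dots,e_{\chi_k-1}),\qquad
P_k=\operatorname{Cov}(e\mid e_1,\dots,e_{\chi_k-1},z_1,\dots,z_{r_k}).
$$

**Lemma 2** (Theorem 7 in Everitt et al. (2015)) *Under Assumption 1, estimates related to different basis functions are asymptotically uncorrelated. The asymptotic covariance of $(\hat\theta_{1,k},\dots,\hat\theta_{m,k})$, with absent parameters set to zero, is $P_k$. For $G=[G_1\ \cdots\ G_m]$,*

$$
\operatorname{AsCov}\hat G(\mathrm e^{j\omega})=\sum_{k=1}^n|\mathcal B_k(\mathrm e^{j\omega})|^2P_k .
\tag{2}
$$

Indeed, the information matrix has one diagonal block per basis function. Each block is a principal submatrix of the inverse noise covariance, so its inverse is a conditional covariance. This argument also covers modules of order zero.

The total variance of the target parameters and its infimum over all correlation structures are

$$
J=\sum_{k=1}^n\operatorname{Tr}P_k,\qquad J^*=\inf J .
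$$

We call $\|P_k\|$ the *worst-case variance* of layer $k$. It is the largest variance of a unit-norm combination of the parameters in that layer.

### 2.2 The single-layer bounds

The matrices $C_k$ and $P_k$ decrease with $k$, while $r_k$ is nondecreasing. Moreover,

$$
C_k-P_k\succeq0,\qquad \operatorname{rank}(C_k-P_k)\le r_k .
\tag{3}
$$

Weyl's inequality gives $\mu_i(P_k)\ge\mu_{i+r_k}(C_k)$. Therefore

$$
\|P_k\|\ge\mu_{r_k+1}(C_k),\qquad
\operatorname{Tr}P_k\ge\ell_k:=\sum_{i>r_k}\mu_i(C_k).
\tag{4}
$$

For one fixed $k$, both bounds are approached by letting $z_1,\dots,z_{r_k}$ measure $e$ along the leading eigenvectors of $C_k$. Thus

$$
J_0:=\sum_{k=1}^n\ell_k
$$

would be the optimal total variance if each layer could choose its own correlation structure. In the case solved by Everitt et al. (2015), $r=1$ and $n_1=\dots=n_m=\nu_1+1$, and then $J^*=J_0$.

### 2.3 The introductory example

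In (1), $C_1$ has eigenvalues $9,4,1$, and $C_2=\operatorname{diag}(0,1.8,4)$. Let $w$ have unit variance and be uncorrelated with $e$. The table gives the limits as $\varepsilon\to0$.

| Noise $z$ | $\Vert P_1\Vert$ | $\Vert P_2\Vert$ | $J$ |
|---|---|---|---|
| $w$ | 9 | 4 | 19.8 |
| $e_1+e_2+\varepsilon w$ | 4 | 4 | 9 |
| $e_3+\varepsilon w$ | 9 | 1.8 | 11.8 |
| $e_1+\varepsilon e_3+\varepsilon^2w$ | 4 | 1.8 | 7.6 |
| Bounds (4) | 4 | 1.8 | 6.8 |

## 3 Main results

Assumption 1 is in force from here on.

### 3.1 Attainable covariances

The first result says that decreasing specifications can be checked one layer at a time.

**Theorem 3** *Let $E_1\succeq\dots\succeq E_n\succ0$ be $m\times m$ matrices. There is a correlation structure with $P_k\prec E_k$ for all $k$ if and only if, for each $k$, the matrix $C_k-E_k$ has at most $r_k$ nonnegative eigenvalues.*

**PROOF.** See Appendix A, which constructs the structure. ∎

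**Definition 4** A sequence $E_1\succeq\dots\succeq E_n\succeq0$ is *admissible* if each $C_k-E_k$ has at most $r_k$ positive eigenvalues.

**Corollary 5** *The sequence $(P_k)$ of every correlation structure is admissible. Conversely, for every admissible $(E_k)$ and every $\varepsilon>0$, some correlation structure has $P_k\prec E_k+\varepsilon I$ for all $k$. In particular, $J^*$ is the infimum of $\sum_k\operatorname{Tr}E_k$ over admissible sequences.*

**PROOF.** Use (3) for the first claim, and apply Theorem 3 to $E_k+\varepsilon I$ for the second. ∎

Let $T_k$ be obtained from $C_k$ by setting its $r_k$ largest eigenvalues to zero. This is the single-layer optimum, and $\operatorname{Tr}T_k=\ell_k$.

**Remark 6** The ordering of the $E_k$ cannot be dropped. In (1), each specification $T_k+\varepsilon I$ can be met alone. Meeting both would put $P_2$ below both, because $P_2\preceq P_1$. The ranges of $T_1$ and $T_2$ intersect only in zero, so this would force $P_2\to0$ as $\varepsilon\to0$, contradicting (4).

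For the worst-case variance there is no such conflict.

**Corollary 7** *For every $\varepsilon>0$, there is one correlation structure with*

$$
\mu_{r_k+1}(C_k)\le\|P_k\|<\mu_{r_k+1}(C_k)+\varepsilon,\qquad k=1,\dots,n .
$$

**PROOF.** The sequence $E_k=\mu_{r_k+1}(C_k)I$ is admissible. ∎

### 3.2 Total variance

By Corollary 5, it remains to find admissible sequences with small traces.

**Lemma 8**

*(a) Fix $\beta>1$ and $\xi\in\mathbb R$. For $x>0$, let $[x]$ be the smallest number $\beta^{i+\xi}$, $i\in\mathbb Z$, that is at least $x$, and put $[0]=0$. There is an admissible sequence with*

$$
\operatorname{Tr}E_k\le\frac{\beta}{\beta-1}[\ell_k]\quad\text{for all }k .
$$

*(b) There is an admissible sequence with $\operatorname{Tr}E_k\le(r_k+1)\ell_k$ for all $k$.*

**PROOF.** See Appendix B. ∎

**Theorem 9**

*(a) For every $\Lambda\succ0$, every $r$ and all model orders,*

$$
J_0\le J^*\le\min\{\mathrm e,\,r+1\}\,J_0 .
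$$

*(b) For every $c<\mathrm e$, there are $m$, $r$, $\Lambda\succ0$ and model orders with $J_0>0$ and $J^*>cJ_0$.*

**PROOF.** The lower bound is (4). The factor $r+1$ follows from Lemma 8(b) and Corollary 5.

In Lemma 8(a), take $\beta=\mathrm e$ and let $\xi$ be uniform on $[0,1)$. For $x>0$, $\ln([x]/x)$ is then uniform on $[0,1)$, so $[x]$ has mean $(\mathrm e-1)x$. Hence $\sum_k\operatorname{Tr}E_k$ has mean at most $\mathrm eJ_0$, and some $\xi$ does at least this well. Corollary 5 completes (a).

Part (b) is proved in Appendix C. ∎

Thus the eigenvalues of the $C_k$ determine $J^*$ within a factor that is independent of the dimensions, the orders and the conditioning of $\Lambda$. An efficiently computable exact solution, like the one-layer solution, should not be expected.

**Theorem 10** *Given a rational $\Lambda\succ0$, model orders and a rational number $c$, it is NP-hard to decide whether $J^*\le c$. This holds for one added sensor of order zero, with target orders bounded by a polynomial in $m$.*

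**PROOF.** See Appendix D. ∎

**Remark 11** Serving many layers may require very accurate sensors. Let $\Lambda=I$, $n_i=i$, $r=1$, $\nu_1=0$ and $z=f^Te+w$, with $w$ as in Section 2.3. Put $s_k=1+\sum_{i\ge k}f_i^2$. Then $\hat\theta_{k,k}$ has asymptotic variance $s_{k+1}/s_k$. The product of these variances is $1/s_1=\operatorname{Var}w/\operatorname{Var}z$, so halving all of them requires this ratio to be $2^{-m}$. Our upper bounds do not cover a prescribed floor on the ratio.

## 4 Connection between MISO and SIMO

Consider a MISO model with the same modules $G_1,\dots,G_m$, unit noise variance, and temporally white inputs with covariance $\Sigma\succ0$. The covariance of layer $k$ is the inverse of the submatrix of $\Sigma$ indexed by $\chi_k,\dots,m$ (Everitt et al., 2015, Section 4).

Suppose that $r$ independent white probing signals of unit variance are added to the inputs through a gain $K\in\mathbb R^{m\times r}$. This changes $\Sigma$ to $\Sigma+KK^T$. In the SIMO problem, take $\Lambda=\Sigma^{-1}$, all $\nu_l=0$, and $z=K^Te+w$, where $w$ has covariance $I$ and is uncorrelated with $e$. Then

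$$
\operatorname{Cov}(e\mid z)^{-1}=\Lambda^{-1}+KK^T ,
\tag{5}
$$

so the two problems have the same layer covariances. Every correlation structure takes this form after an invertible transformation of $z$. Our results for added sensors of order zero therefore also describe what $r$ signal generators of unrestricted power can achieve in a MISO experiment.

## 5 Effect of unknown model orders

Sensors are often installed before the model orders are chosen. A *ranking* is a linear ordering of the $m+r$ sensors. Orders are *consistent* with it if they are nondecreasing along it.

**Theorem 12** *Fix $\Lambda$, a ranking and $\varepsilon>0$. There is one correlation structure such that, for all consistent orders and all $k$,*

$$
\operatorname{Tr}P_k\le\min\{4,\,r+1\}\,\ell_k+\varepsilon .
$$

**PROOF.** For consistent orders, the sensors lacking $\mathcal B_k$ form an initial segment of the ranking that omits the last target. The quantities $C_k$, $P_k$ and $r_k$ depend on the orders only through this segment. Every such segment occurs when the orders are $1,2,\dots,m+r$ along the ranking, so it suffices to treat those orders.

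Apply Corollary 5, with tolerance $\varepsilon/m$, to a sequence from Lemma 8. Part (a) with $\beta=2$ gives the factor 4, and part (b) gives $r+1$. ∎

By (2) and (4), this structure brings $\operatorname{Tr}\operatorname{AsCov}\hat G$ within a factor 4 of its infimum at every frequency, up to the term $\varepsilon\sum_k|\mathcal B_k|^2$. The competing structure may be tuned to the orders, the basis and the frequency. For one added sensor the factor is 2.

By Theorem 9(b), the best constant valid for all $r$ lies between $\mathrm e$ and 4. We have not determined it.

Some knowledge of the ranking is necessary. In the next statement, the targets are not numbered by order.

**Theorem 13** *Let $d\ge2$ and $m=2d^2$. There is $\Lambda\succ0$ with the following property. For every correlation structure with one added sensor of order zero, some target orders $n_i\in\{0,1\}$ give*

$$
\frac{J}{J^*}\ge\frac{(2^d-1)^2}{64\,m^3(d+1)} .
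$$

**PROOF.** See Appendix E. ∎

## 6 Conclusions

We have studied whether one noise correlation structure can serve all the layers of a SIMO model, when any positive definite joint covariance is allowed. Decreasing covariance specifications never conflict. As a result, sharing the added sensors costs nothing in the worst-case variance of each layer. It costs at most a factor $\mathrm e$ in total variance, and this constant is sharp, although the exact optimum is NP-hard to compute. A constant-factor design needs only the ranking of the model orders.

The best constant in Theorem 12 remains open, as does design under a prescribed floor on the private noise of the added sensors.

## A Proof of Theorem 3

We begin with an extension lemma. It enlarges the domain of a linear map while reducing its number of rows.

**Lemma 14** *Let $H'\subseteq H$ be Euclidean spaces, and let $0\le s\le s'$. Let $Q$ be a quadratic form on $H$ with at most $s$ nonnegative eigenvalues. Suppose that a linear map $F':H'\to\mathbb R^{s'}$ satisfies $\|F'x\|^2>Q(x)$ for all nonzero $x\in H'$.*

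*Then there are an orthogonal matrix $U$ and a linear map $F'':H\to\mathbb R^s$ such that $F''$ agrees on $H'$ with the first $s$ rows of $UF'$, and $\|F''x\|^2>Q(x)$ for all nonzero $x\in H$.*

**PROOF.** Let $d=\dim H$ and $d'=\dim H'$. On $\mathbb R^{s'}\times H$, the form

$$
\Phi(y,x)=\|y\|^2-Q(x)
$$

has at least $s'+d-s$ positive eigenvalues. It is positive definite on the graph $N'=\{(F'x,x):x\in H'\}$.

The whole space is therefore the direct sum of $N'$ and its $\Phi$-orthogonal complement. By Sylvester's law of inertia, we can add $(s'-s)+(d-d')$ vectors to a basis of $N'$ and obtain a basis of a subspace $N$ on which $\Phi$ is positive definite.

This property survives small perturbations of the added vectors. There are at least $d-d'$ of them, so we may arrange that the projection $N\to H$ is onto. Its kernel is then $Y\times\{0\}$, with $\dim Y=s'-s$.

Choose $U$ so that its first $s$ rows, denoted $U_1$, form an orthonormal basis of $Y^\perp$. For $x\in H$, choose $(y,x)\in N$ and set $F''x=U_1y$. This map is well defined and linear, and it equals $U_1F'$ on $H'$. We may take $y\perp Y$, and then $\|F''x\|^2=\|y\|^2>Q(x)$ for $x\ne0$. ∎

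*Necessity.* By (3), the kernel of $C_k-P_k$ has codimension at most $r_k$. If $P_k\prec E_k$, then $C_k-E_k$ is negative definite on this kernel.

*Sufficiency.* Let $\Lambda=LL^T$ be the lower triangular Cholesky factorization, and put $v=L^{-1}e$. We look for

$$
z=Fv+w,\qquad F\in\mathbb R^{r\times m},
$$

where $w$ has covariance $I$ and is uncorrelated with $e$. Every $F$ gives a positive definite joint covariance.

Let $H_k=\{x\in\mathbb R^m:x_i=0\text{ for }i<\chi_k\}$. Let $L_k$ be the restriction of $L$ to $H_k$, and let $F_k$ be the restriction to $H_k$ of the first $r_k$ rows of $F$. Since $e_1,\dots,e_i$ and $v_1,\dots,v_i$ have the same span,

$$
C_k=L_kL_k^T,\qquad P_k=L_k(I+F_k^TF_k)^{-1}L_k^T .
\tag{A.1}
$$

For $A\succ0$, the two Schur complements of

$$
\begin{bmatrix}E_k&L_k\\L_k^T&A\end{bmatrix}
$$

show that $E_k-L_kA^{-1}L_k^T$ and $A-L_k^TE_k^{-1}L_k$ have equally many nonpositive eigenvalues. Define

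$$
Q_k(x)=x^TL^TE_k^{-1}Lx-\|x\|^2 .
$$

Taking $A=I$ shows that $Q_k$ has at most $r_k$ nonnegative eigenvalues on $H_k$. Taking $A=I+F_k^TF_k$ shows that $P_k\prec E_k$ is equivalent to

$$
\|F_kx\|^2>Q_k(x)\quad\text{for all nonzero }x\in H_k .
\tag{A.2}
$$

Also, $E_k\succeq E_{k+1}$ implies $Q_k\le Q_{k+1}$.

We construct $F$ by backward induction. Start with $F=0$, $H_{n+1}=\{0\}$, $\chi_{n+1}=m+1$ and $r_{n+1}=r$. Suppose that (A.2) holds for all layers above $k$. Then Lemma 14 applies with

$$
H=H_k,\quad H'=H_{k+1},\quad s=r_k,\quad s'=r_{k+1},\quad Q=Q_k,\quad F'=F_{k+1}.
$$

Multiply the block of the first $r_{k+1}$ rows of $F$ by $U$. This preserves $\|F_jx\|$ for $j>k$, because $r_j\ge r_{k+1}$.

Next, change the first $r_k$ rows in columns $\chi_k,\dots,\chi_{k+1}-1$ so that $F_k=F''$. These columns do not enter any $F_j$ with $j>k$. Hence (A.2) now holds for layers $k,\dots,n$. ∎

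## B Proof of Lemma 8

*(a)* We have $\ell_1\ge\dots\ge\ell_n$, so the indices with a common value of $[\ell_k]$ form an interval. Call its smallest index the *leader*. Let $E_k$ be the sum of the $T_l$ over the leaders $l$ of the interval containing $k$ and of all later intervals. This sequence is decreasing.

If $l$ is the leader of the interval containing $k$, then $l\le k$ and

$$
C_k-E_k\preceq C_l-T_l .
$$

The right side has rank at most $r_l\le r_k$, so the sequence is admissible. Different intervals have different rounded values, which gives

$$
\operatorname{Tr}E_k\le[\ell_k](1+\beta^{-1}+\beta^{-2}+\cdots).
$$

*(b)* Put $X_{n+1}=C_{n+1}=0$. For $k=n,\dots,1$, define

$$
Y_k=X_{k+1}+C_k-C_{k+1}\succeq0,\qquad\delta_k=\mu_{r_k+1}(Y_k).
$$

Obtain $D_k$ from $Y_k$ by replacing each eigenvalue $\mu$ with $\min\{\mu,\delta_k\}$, and put $X_k=Y_k-D_k$. Then $X_k\succeq0$ has rank at most $r_k$. Hence

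$$
E_k:=C_k-X_k=\sum_{j\ge k}D_j
$$

is admissible and satisfies $E_k\preceq C_k$.

Since $\operatorname{Tr}D_j\ge(r_j+1)\|D_j\|$ and $r_j\ge r_k$ for $j\ge k$, we have $\operatorname{Tr}E_k\ge(r_k+1)\|E_k\|$. Evaluating the trace in an eigenbasis of $C_k$ now gives

$$
\operatorname{Tr}E_k\le r_k\|E_k\|+\ell_k\le\frac{r_k}{r_k+1}\operatorname{Tr}E_k+\ell_k ,
$$

which is the claim. ∎

## C Proof of Theorem 9(b)

We construct a system in which every correlation structure yields, up to a small error, a solution of the linear program for online bidding in Chrobak et al. (2008).

Fix an integer $h\ge2$, a rational $\rho>1$, and $\varepsilon>0$. Take $m=2h-1$ targets and $r=h-1$ added sensors of order zero. Let $\zeta_1,\dots,\zeta_{h-1},\xi_1,\dots,\xi_h$ be uncorrelated with unit variance. Put $\zeta_0=0$ and

$$
e_i=\varepsilon\zeta_i\quad(1\le i<h),\qquad
e_{h-1+b}=\rho^{-b/2}\xi_b+\varepsilon^{-1}\zeta_{b-1}\quad(1\le b\le h).
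$$

Then $\Lambda\succ0$, and $J_0>0$ because $r<m$.

Choose $n_i=M\rho^{\min\{i,h\}}$, where the positive integer $M$ makes all the orders integers, and put $n_0=0$. For $j=1,\dots,h$, the layers $n_{j-1}<k\le n_j$ have $\chi_k=j$. Denote the trailing $h\times h$ blocks of their matrices $C_k$ and $P_k$ by $\tilde C_j$ and $\tilde P_j$.

The matrix $\tilde C_j$ is diagonal. Its $b$th entry is $\rho^{-b}$ for $b\le j$, and is at least $\varepsilon^{-2}$ for $b>j$. By (3), $\tilde C_j-\tilde P_j$ is singular. So $\tilde C_j^{-1}\tilde P_j$, whose eigenvalues are nonnegative, has an eigenvalue 1 and trace at least 1.

Let $p_{jb}$ be the $b$th diagonal entry of $\tilde P_j$. Summing the trace inequalities over $j$ gives

$$
h\le\sum_{b\le j}\rho^bp_{jb}+\varepsilon^2J .
\tag{C.1}
$$

Put $p_{h+1,b}=0$ and $d_{jb}=p_{jb}-p_{j+1,b}\ge0$. Summation by parts yields

$$
J\ge M\sum_{j,b}\rho^jd_{jb},\qquad
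\sum_{b\le j}\rho^bp_{jb}=\sum_{b\le j}(j-b+1)\rho^bd_{jb}.
$$

For $s\ge0$ we have $s\rho^{-s}\le1/(\mathrm e\ln\rho)$. Taking $s=j-b+1$, we obtain from (C.1) that every correlation structure satisfies

$$
h\le\Big(\frac{\rho}{M\mathrm e\ln\rho}+\varepsilon^2\Big)J .
\tag{C.2}
$$

To bound $J_0$, recall that the sum of the $h-1$ largest eigenvalues of $C_k$ is at least the sum of any $h-1$ diagonal entries. Choosing the entries of $\tilde C_j$ other than the $j$th gives $\ell_k\le\rho^{-j}+h\varepsilon^2$. Therefore

$$
J_0\le M\big(1+(h-1)(1-\rho^{-1})\big)+nh\varepsilon^2 .
$$

Together with (C.2), this implies

$$
\liminf_{\varepsilon\to0}\frac{J^*}{J_0}\ge\frac{h\,\mathrm e\ln\rho}{\rho+(h-1)(\rho-1)} .
$$

The right side tends to $\mathrm e$ when first $h\to\infty$ and then $\rho\downarrow1$. ∎

## D Proof of Theorem 10

We reduce from maximum cut in simple graphs, which is NP-hard (Garey et al., 1976).

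*Step 1: a sum of Rayleigh quotients.* With one added sensor, every structure has the form $z=f^Tv+w$ of Appendix A after scaling $z$. Let $\Pi_k$ be the orthogonal projector onto $H_k$. By (A.1),

$$
\operatorname{Tr}P_k=\operatorname{Tr}C_k-\frac{\|L\Pi_kf\|^2}{1+\|\Pi_kf\|^2}.
$$

For symmetric $A$, define

$$
R_A(x)=\frac{x^TAx}{\|x\|^2},\qquad V(A)=\sup_{\Pi_nf\ne0}\ \sum_{k=1}^nR_A(\Pi_kf).
$$

Vectors with $\Pi_nf\ne0$ are dense, and $f$ can be scaled up. Hence

$$
J^*=\sum_k\operatorname{Tr}C_k-V(L^TL).
\tag{D.1}
$$

We also have $V(I+\eta A)=n+\eta V(A)$ for $\eta>0$, and $|V(A)-V(A')|\le n\|A-A'\|$.

*Step 2: encoding the cut.* Take a graph with $d\ge2$ vertices and maximum cut $\kappa$. Its Laplacian $\Delta$ satisfies $\|\Delta\|\le d$. For $s\in\mathbb R^d$, put

$$
\tau_j(s)=\sum_{i>j}s_i^2,\qquad\tau_j^*=1-\frac jd,\qquad g(\tau)=\frac32-\frac1{1+\tau},\qquad\gamma=\frac1{32d^4}.
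$$

Sums over $j$ below run from 1 to $d-1$. Define a symmetric matrix $S$ and a function $\psi$ by

$$
s^TSs=\gamma s^T\Delta s-\sum_jg'(\tau_j^*)\tau_j(s),\qquad
\psi(s)=s^TSs+\sum_jg(\tau_j(s)).
$$

Then $\|S\|\le d$. Put $\psi_0=\sum_j\big(g(\tau_j^*)-g'(\tau_j^*)\tau_j^*\big)$.

Let $\|s\|=1$ and $D=\big(\sum_j(\tau_j(s)-\tau_j^*)^2\big)^{1/2}$. Since $g''\le-1/4$ on $[0,1]$,

$$
\psi(s)\le\psi_0+\gamma s^T\Delta s-D^2/8 ,
$$

with equality when all $s_i^2=1/d$.

Let $\sigma_i=\pm d^{-1/2}$ have the sign of $s_i$. We have $|s_i-\sigma_i|\le\sqrt d\,|s_i^2-1/d|$ and $s_i^2=\tau_{i-1}(s)-\tau_i(s)$, so $\|s-\sigma\|\le2\sqrt d\,D$. It follows that $s^T\Delta s\le4\kappa/d+4d^{3/2}D$. Thus

$$
0\le\max_{\|s\|=1}\psi(s)-\psi_0-\frac{4\gamma\kappa}d
\le\max_D\Big(4\gamma d^{3/2}D-\frac{D^2}8\Big)=\frac\gamma d ,
\tag{D.2}
$$

where the first inequality comes from the sign vector of a maximum cut.

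*Step 3: choosing the orders.* Put

$$
m=2d,\qquad W=130d^3/\gamma,\qquad n_i=W+\min\{i,d\}-1 .
$$

Then $\Pi_k=I$ for $k\le W$, while $\Pi_{W+j}$ sets the first $j$ coordinates to zero.

Let $B_0$ be the orthogonal projector onto $\mathcal D=\{(s,s):s\in\mathbb R^d\}$. Put $B_1=\operatorname{diag}(S,S)$ and $B=B_0+B_1/W$. For a unit vector $f$ at distance $\delta$ from $\mathcal D$, the sum $\sum_kR_B(\Pi_kf)$ differs by at most $d^2/W$ from

$$
W-W\delta^2+\Psi(f),\qquad\text{where }\ \Psi(f)=f^TB_1f+\sum_jR_{B_0}(\Pi_{W+j}f).
$$

For a unit vector $f_0=(s,s)/\sqrt2$ in $\mathcal D$,

$$
R_{B_0}(\Pi_{W+j}f_0)=\frac{1+3\tau_j(s)}{2(1+\tau_j(s))}=g(\tau_j(s)),
$$

so $\Psi(f_0)=\psi(s)$.

Given $f$, choose such an $f_0$ with $\|f-f_0\|\le2\delta$. Since $\|\Pi_kf_0\|\ge1/\sqrt2$, the normalizations of $\Pi_kf$ and $\Pi_kf_0$ differ by at most $6\delta$. Therefore

$$
|\Psi(f)-\Psi(f_0)|\le4d\delta+12(d-1)\delta\le16d\delta .
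$$

Using $16d\delta-W\delta^2\le64d^2/W$, we obtain

$$
\Big|V(B)-W-\max_{\|s\|=1}\psi(s)\Big|\le\frac{65d^2}W=\frac\gamma{2d}.
\tag{D.3}
$$

*Step 4: choosing the noise.* Write $B=\Gamma+\Gamma^T$ with $\Gamma$ lower triangular. Since $\|B\|\le2$, comparison of Frobenius norms gives $\|\Gamma\|^2\le8d$. Set

$$
\eta=\frac{\gamma}{16nd^2},\qquad L=I+\eta\Gamma,\qquad\Lambda=LL^T .
$$

The diagonal of $L$ is positive, and $L^TL=I+\eta(B+\eta\Gamma^T\Gamma)$. By Step 1, $(V(L^TL)-n)/\eta$ differs from $V(B)$ by at most $\gamma/(2d)$. Combining this with (D.1)–(D.3),

$$
4\kappa-1\le\frac d\gamma\left(\frac{\sum_k\operatorname{Tr}C_k-J^*-n}{\eta}-W-\psi_0\right)\le4\kappa+2 .
$$

For an integer $\kappa_0$, we therefore have $\kappa\ge\kappa_0$ exactly when the middle expression is at least $4\kappa_0-1$. This is a condition of the form $J^*\le c$. Both $\Lambda$ and $c$ are rational and computable in polynomial time, and $n=O(d^7)$. ∎

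## E Proof of Theorem 13

Let $a_1,\dots,a_d$ be the coordinate vectors of $\mathbb R^d$. Let the rows of $U\in\mathbb R^{m\times d}$ consist of two copies of each $a_i$ and of each $a_i\pm a_j$, $i<j$. Put

$$
e=U\xi+\delta\zeta,\qquad\delta=\frac{2m}{2^d-1},
$$

where $(\xi,\zeta)$ has covariance $I$. Then $\Lambda=UU^T+\delta^2I$.

Fix a correlation structure. By (5), $\operatorname{Cov}(e\mid z)^{-1}=\Lambda^{-1}+ff^T$ for some $f$. For orders in $\{0,1\}$, the nonzero block of $P_1$ is the inverse of the principal submatrix indexed by the targets of order one. Every nonzero $x$ supported on those targets thus gives

$$
J\ge\frac{\|x\|^2}{x^T\Lambda^{-1}x+(f^Tx)^2}.
\tag{E.1}
$$

The $2^d$ numbers $f^TUb$, $b\in\{0,1\}^d$, lie in an interval of length at most $2m\|f\|_\infty$. Taking the difference of the closest two gives a nonzero $s\in\{-1,0,1\}^d$ with

$$
|f^TUs|\le\delta\|f\|_\infty .
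$$

Choose $i_0$ with $|f_{i_0}|=\|f\|_\infty$. There is a vector $y$, supported at $i_0$ and with $\|y\|\le\delta$, such that $x=Us+y$ satisfies $f^Tx=0$.

Fix $j$ with $s_j\ne0$. For each $i\ne j$, the vector $a_i-s_is_ja_j$ is orthogonal to $s$ and occurs twice, up to sign, as a row of $U$. Give order zero to one of these two targets, avoiding $i_0$. Give all remaining targets order one.

Then $x$ is supported on targets of order one. Also $\|x\|\ge1$, since at least one copy of the row $a_j$ is not row $i_0$. Finally,

$$
x^T\Lambda^{-1}x=\min_{Us'+y'=x}\big(\|s'\|^2+\delta^{-2}\|y'\|^2\big)\le d+1 .
$$

By (E.1), $J\ge1/(d+1)$.

For the same orders, consider instead $z=\xi_j+\delta w$, where $w$ has unit variance and is uncorrelated with $(\xi,\zeta)$. From $z$ and the targets of order zero, each $\xi_i$ can be estimated with error variance at most $2\delta^2$. Each component of $e$ can then be estimated with standard deviation at most $(2\sqrt2+1)\delta<4\delta$. Hence

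$$
J^*\le16m\delta^2=\frac{64m^3}{(2^d-1)^2}.
$$

Since $J^*>0$ by (4), the theorem follows. ∎
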